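# Learnability of Order-complete Rewrite Systems with Boundedly Many Equations from True Ground Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Classes of term rewriting systems inferable from positive examples are usually defined by restricting the form or the size of the rules. In this paper, we replace these restrictions by completeness. The signature is finite, a bound $m$ on the number of equations is known, and the examples are the ground equations that follow from the system.

We define *order-complete* systems. They include all simply terminating ground confluent systems, and all systems that are ground complete under some ground-total reduction order. We prove that the order-complete systems with at most $m$ equations are inferable from positive examples, with no knowledge of the order and no bound on the size of the equations. For ground convergent systems with at most $m$ rules, we prove that every subclass inferable from positive and negative examples is inferable from positive examples alone. Both results fail without the bound $m$, and the first fails if the examples are only input/output pairs.

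## 1 Introduction

A learner who sees only positive examples is never told that a conjecture is too general. Gold [8] showed that this prevents the inference of even the regular languages, and Angluin [2] determined when the difficulty can be overcome. Shinohara [19] then found rich inferable classes by bounding the number of axioms in a formal system and relating their size to the size of the examples. Many classes of logic programs have been treated in this way [3, 14, 10].

Krishna Rao carried the method over to term rewriting systems (TRSs). His simple flat systems [9] cannot nest defined symbols. His linear-bounded systems [11] cannot produce an output larger than the input, and are inferred under bounds on both the number and the size of the rules. He asked in [11] for inferable classes with the expressive power of both.

These results view a TRS as a program, observed through input/output pairs. A TRS is also a specification of a data type, and it is then natural to observe which ground terms it makes equal. Such an example $s \approx t$ has no direction, and neither side is known to be a normal form. The learner is never told that two terms differ.

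In this paper, we show that with these examples no restriction on nesting, growth or rule size is needed. Fix a finite signature and a number $m$.

1. The order-complete systems with at most $m$ equations are inferable from positive data (Theorem 7). The class includes ground confluent systems that terminate by a path order or a Knuth–Bendix order, as well as systems with unorientable equations.
2. For ground convergent TRSs with at most $m$ rules, whatever the reason for their termination, negative data are redundant (Theorem 8). In particular, every recursively enumerable class of such systems is inferable from positive data. For a suitable signature and $m$, the whole class is inferable exactly with the high oracles (Theorem 10).
3. If the examples include the equations with variables, then one machine without oracle infers the theories of all convergent TRSs with at most $m$ rules (Theorem 9).

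This answers Krishna Rao's question for equational examples. The change of examples is necessary for a result of this generality: with input/output pairs, the first statement already fails for three rules (Theorem 11).

The proofs rest on one observation. A true equation between distinct terms shows that at least one of them is not a normal form. We prove that finitely many such facts force all the others, simultaneously for all systems with at most $m$ equations. The argument combines Kruskal's theorem with compactness of a space of orders.

It has relatives in the theory of Gröbner bases. Nested polynomial ideals with the same initial ideal coincide, an ideal has finitely many initial ideals [17], and compactness of the space of monomial orders yields universal Gröbner bases [20]. The part of our argument that concerns only left-hand sides is a form of Wright's theorem on bounded unions [26].

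Section 2 fixes notation and recalls the results we use. Section 3 defines order-complete systems, and Section 4 proves the finiteness properties. Section 5 constructs the inference machines, and Section 6 shows the need for the hypotheses. Section 7 compares the results with earlier work.

## 2 Preliminaries

We follow [23] for term rewriting. Throughout, $\Sigma$ is a finite signature containing a constant, $G$ is its set of ground terms, and $|t|$ is the number of symbol occurrences in $t$. We write $\bar n$ for the numeral $\mathtt s^n(\mathtt 0)$.

**Definition 1** A *system* is a finite set $E$ of equations $l \approx r$ between terms. A TRS is regarded as a system by forgetting the direction of its rules. The concept $\Phi(E)$ is the least congruence on $G$ that contains all ground instances of the equations in $E$. The *equational theory* $\Theta(E)$ is the set of all pairs of terms, with or without variables, that are convertible by $E$.

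**Definition 2** A TRS is *ground convergent* if it is terminating and confluent on $G$, and *convergent* if it is so on all terms. We write $GC_m$ for the class of ground convergent TRSs with at most $m$ rules.

**Definition 3** A *positive presentation* of a set $\Gamma$ of pairs is a sequence $P = p_1, p_2, \ldots$ whose members are exactly the elements of $\Gamma$. We put $P[n] = \{p_1, \ldots, p_n\}$. A *complete presentation* of $\Gamma \subseteq G \times G$ lists all pairs in $G \times G$, each labelled true or false according to its membership in $\Gamma$.

**Definition 4** An *inference machine* is an algorithm that reads a presentation and outputs systems as conjectures. It *converges* to $E'$ if it outputs $E'$ and afterwards outputs nothing different. A class $\mathcal C$ of systems is *inferable from positive (complete) data* if some machine, for every $E \in \mathcal C$ and every positive (complete) presentation of $\Phi(E)$, converges to a system $E'$ with $\Phi(E') = \Phi(E)$.

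Machines have no oracle unless we say so.

**Definition 5** Let $Emb$ consist of the rules $f(x_1, \ldots, x_n) \to x_i$ for $f \in \Sigma$ and $1 \le i \le n$. We write $s \trianglelefteq t$ if $t$ reduces to $s$ by $Emb$, and $s \lhd t$ if also $s \ne t$. A TRS $R$ is *simply terminating* if $R \cup Emb$ terminates.

The embedding $\trianglelefteq$ is a decidable partial order, closed under contexts and substitutions. We need three known results.

**Theorem 1** (Kruskal [12]) *Every infinite sequence of terms over finitely many function symbols and variables has an infinite subsequence $t_1 \trianglelefteq t_2 \trianglelefteq \cdots$.*

**Theorem 2** (Angluin [2]) *Suppose that a class contains a concept $\Gamma$, and that every finite subset of $\Gamma$ is contained in a concept $\Gamma' \subsetneq \Gamma$ of the class. Then the class is not inferable from positive data.*

Theorem 2 holds relative to every oracle. An oracle $A$ is *high* if $\emptyset'' \le_T A'$.

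**Theorem 3** (Martin [13], Adleman and Blum [1]) *The following are equivalent.*

- *(a) $A$ is high.*
- *(b) $A$ computes a function that eventually dominates every total computable function.*
- *(c) Some machine with oracle $A$, given the successive values of any total computable function, converges to a program for it.*

## 3 Order-complete Systems

Ordered rewriting [4, 15] applies an equation in whichever direction makes a term smaller. We use a version that asks very little of the order.

**Definition 6** An *admissible order* is a strict linear order $<$ on $G$ such that $s \lhd t$ implies $s < t$.

Admissible orders are well-founded by Theorem 1. They need not be computable or closed under contexts.

**Definition 7** An *oriented form* $(l, r)$ of a system $E$ is obtained as follows. Choose an equation of $E$ and call one of its sides $l$. In the other side, replace all variables that do not occur in $l$ by a single new variable $y$, and call the result $r$.

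A *neighbour* of $t \in G$ is a term $C[r\sigma]$ such that $(l, r)$ is an oriented form, $t = C[l\sigma]$, and $y\sigma$ is a constant. The term $t$ is *$(E,<)$-reducible* if it has a neighbour $u < t$, and *$(E,<)$-irreducible* otherwise.

A term has finitely many neighbours. They can be computed, and they lie in its $\Phi(E)$-class.

**Definition 8** A system $E$ is *order-complete* if, for some admissible order $<$, no $\Phi(E)$-class contains two $(E,<)$-irreducible terms. We write $OC_m$ for the class of order-complete systems with at most $m$ equations.

The order is not part of the system, and different systems may need different orders.

**Lemma 1** *The following systems are order-complete.*

- *(a) Every simply terminating, ground confluent TRS.*
- *(b) Every system $E$ that is ground complete under a reduction order $>$ total on $G$. This means that the steps $C[l\sigma] \Rightarrow C[r\sigma]$, with $l\sigma > r\sigma$ and with $l \approx r$ or $r \approx l$ in $E$, form a confluent relation on $G$.*

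*Proof:* (a) For such a TRS $R$, put $u \prec t$ if $t \Rightarrow^+_{R \cup Emb} u$. This is a strict partial order on $G$, and any linear extension $<$ of it is admissible. Every $(R,<)$-irreducible term is a normal form of $R$, and each class contains only one normal form.

(b) If a ground term satisfied $t > C[t]$, then $t > C[t] > C[C[t]] > \cdots$, which is impossible. By totality, every ground term is greater than its proper subterms. Hence the order is admissible, and its least ground term is a constant $c$.

Every nontrivial ground instance of an equation can be oriented, so each $\Phi(E)$-class has exactly one $\Rightarrow$-normal form. In a step $C[l\sigma] \Rightarrow C[r\sigma]$, sending the variables outside $l$ to $c$ does not increase the result. Thus every $(E,<)$-irreducible term is a $\Rightarrow$-normal form. ◇

**Example 1** Consider the following TRS.

```
app(nil, y)        → y
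app(cons(x, z), y) → cons(x, app(z, y))
grow(nil)          → nil
grow(cons(x, z))   → cons(x, app(grow(z), grow(z)))
```

It nests defined symbols and has exponentially long outputs, so it is neither flat nor linear-bounded. It is orthogonal and terminates by a lexicographic path order, so it is order-complete. The same argument applies to the systems for multiplication, doubling and reverse in [11], to every primitive recursive definition, and to Ackermann's function. ◇

**Example 2** Let $x \cdot z$ denote the insertion of $x$ into a set $z$, specified by

$$x \cdot (y \cdot z) \approx y \cdot (x \cdot z), \qquad x \cdot (x \cdot z) \approx x \cdot z.$$

The first equation has no terminating orientation. Order ground terms by size, and terms of equal size lexicographically in prefix notation. In every subterm $a \cdot (b \cdot t)$ of an irreducible term, $a$ strictly precedes $b$ lexicographically. So every set is listed in increasing order without repetitions. The equations preserve the sets denoted, and each set has only one such listing. Hence this system is order-complete. ◇

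## 4 Some Properties of Complete Systems

The next definition records what true equations reveal about normal forms.

**Definition 9** Let $S$ be a set of pairs of ground terms. We say that $(E,<)$ *covers* $S$ if, for every $(u,v) \in S$ with $u \ne v$, at least one of $u, v$ is $(E,<)$-reducible. The system $E$ *covers* $S$ if $(E,<)$ covers $S$ for some admissible order $<$.

Let $L$ be a set of terms, called *patterns*. A term is *$L$-reducible* if one of its subterms is an instance of a member of $L$. We say that $L$ *covers* $S$ if every pair of distinct terms in $S$ has an $L$-reducible component. Here the terms in $S$ may contain variables.

Thus $E$ is order-complete exactly when it covers $\Phi(E)$. If $R$ is ground convergent, its set of left-hand sides covers $\Phi(R)$. Note that $E$ may cover $S$ although the pairs in $S$ do not follow from $E$.

A sequence of admissible orders *converges* if the comparison of any two given terms is eventually constant. The limit is again admissible. Since $G \times G$ is countable, every sequence of admissible orders has a convergent subsequence.

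**Lemma 2**

- *(a) Given $E$ and a finite set $S$, it is decidable whether $E$ covers $S$.*
- *(b) $E$ covers $S$ if and only if it covers every finite subset of $S$.*
- *(c) If $E$ covers an equivalence relation $S \supseteq \Phi(E)$ on $G$, then $S = \Phi(E)$.*

*Proof:* (a) Let $F$ consist of the components of the pairs in $S$ and their neighbours. Only the restriction of the order to the finite set $F$ matters. It suffices to show that every linear order $<_F$ on $F$ that respects $\lhd$ extends to an admissible order, since we can then try all such orders.

Suppose that the union of $<_F$ and $\lhd$ has a cycle. The cycle meets $F$, since $\lhd$ has no cycles. Any part of it that leaves $F$ and returns consists of $\lhd$-steps, and by transitivity it can be replaced by one $<_F$-step. This gives a cycle in $<_F$, a contradiction. So the union has a linear extension, which is admissible.

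(b) One direction is immediate. For the other, write $S$ as an increasing union of finite sets $S_j$, and let $(E,<_j)$ cover $S_j$. Let $<$ be the limit of a convergent subsequence of these orders. Covering one pair depends on finitely many comparisons, so $(E,<)$ covers every pair in $S$.

(c) Let $(E,<)$ cover $S$, and let $(s,t) \in S$. Let $s'$ and $t'$ be the least terms in the $\Phi(E)$-classes of $s$ and $t$. Both are irreducible, and $(s',t') \in S$. Hence $s' = t'$ and $(s,t) \in \Phi(E)$. ◇

A first consequence is that an order-complete system can be used without knowing its order.

**Theorem 4** *There is an algorithm that, given an order-complete system $E$ and ground terms $s, t$, decides whether $(s,t) \in \Phi(E)$.*

*Proof:* Let $S$ be the equivalence relation generated by $\Phi(E)$ and $(s,t)$. By order-completeness and Lemma 2(c), $E$ covers $S$ if and only if $(s,t) \in \Phi(E)$. Search in parallel for a derivation of $s \approx t$ and for a finite subset of $S$ that $E$ does not cover. By Lemma 2(a) and (b), both searches are effective and exactly one succeeds. ◇

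Lemma 2(b) concerns a fixed system. The next theorem lets both the system and the order vary with the finite subset. It is the central step of the paper.

**Theorem 5** *Let $P = p_1, p_2, \ldots$ be a sequence of pairs of terms, and let $S$ be the set of its members.*

- *(a) Suppose that the terms are ground, and that for each $j \ge 1$ a system $E_j$ with at most $m$ equations covers $P[j]$. Then some $E_n$ covers $S$.*
- *(b) Suppose that for each $j \ge 1$ a set $L_j$ of at most $m$ patterns covers $P[j]$. Then some $L_n$ covers $S$.*

*Proof:* (a) Let $(E_j,<_j)$ cover $P[j]$. Each $E_j$ has at most $2m$ oriented forms, which we list as $(l_{j,i}, r_{j,i})$. Name the variables of each $l_{j,i}$ as $x_1, x_2, \ldots$ in order of first occurrence. There are then finitely many possible terms $l_{j,i}$ of each size.

By passing to a subsequence finitely many times, we obtain an infinite set $J$ of indices with the following properties.

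1. The orders $<_j$, $j \in J$, converge to an admissible order $<$.
2. All $E_j$ with $j \in J$ have the same number of oriented forms. For each $i$, either $|l_{j,i}|$ tends to infinity along $J$, or $l_{j,i}$ is the same term $l_i$ for all $j \in J$. In the second case we call $i$ *stable*.
3. If $i$ is stable, then $r_{j,i} \trianglelefteq r_{k,i}$ for all $j < k$ in $J$.

Property 3 comes from Theorem 1, which applies because the terms $r_{j,i}$ contain no variables other than $y$ and those of $l_i$.

Let $n$ be the least member of $J$. We show that $(E_n,<)$ covers $S$. Take $(u,v) \in S$ with $u \ne v$. For every large $j \in J$, there are a term $t \in \{u,v\}$, an index $i$, a context $C$ and a substitution $\sigma$, with $y\sigma$ a constant, such that

$$t = C[l_{j,i}\sigma] \quad\text{and}\quad C[r_{j,i}\sigma] <_j t.$$

Since $|l_{j,i}| \le |t|$, the index $i$ is stable once $j$ is large enough. There are finitely many choices for $t$, for $i$, for the position of the hole in $C$, and for the constant $y\sigma$. These choices determine $C$ and the values of $\sigma$ on the variables of $l_i$. Hence one choice works for infinitely many $j \in J$.

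For this choice, put $t' = C[r_{n,i}\sigma]$. This is a neighbour of $t$ with respect to $E_n$, and it does not depend on $j$. By property 3,

$$t' \trianglelefteq C[r_{j,i}\sigma] <_j t$$

for infinitely many $j \in J$. Since $<_j$ is admissible, $t' <_j t$ for these $j$. By property 1, $t' < t$. So $t$ is $(E_n,<)$-reducible.

(b) List the members of $L_j$ as $l_{j,i}$, choose $J$ with property 2 for these lists, and let $n$ be its least member. As above, every pair of distinct terms in $S$ has a component that contains an instance of some stable $l_i$. All these patterns belong to $L_n$. ◇

**Definition 10** Fix $m$, and let $P$ be a sequence of pairs of ground terms. A number $n \ge 0$ is *critical* if some system with at most $m$ equations covers $P[n]$ but not $P[n+1]$. The *witness set* $W(P)$ is the union of the sets $P[n+1]$ over all critical $n$.

The set $W'(P)$ is defined in the same way, with sets of at most $m$ patterns in place of systems. For $W'(P)$ the terms need not be ground.

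**Lemma 3** *The sets $W(P)$ and $W'(P)$ are finite, and can be enumerated effectively from $m$ and $P$. A system with at most $m$ equations that covers $W(P)$ covers the set of all members of $P$. So does a set of at most $m$ patterns that covers $W'(P)$.*

*Proof:* To enumerate $W(P)$, run through all numbers $n$ and all systems with at most $m$ equations, using Lemma 2(a).

If there were infinitely many critical numbers, then for each $j$ some system with at most $m$ equations would cover $P[j]$ but not all of $P$. This contradicts Theorem 5(a). So $W(P) = P[N]$ for some $N$ such that no $n \ge N$ is critical. A system with at most $m$ equations that covers $P[N]$ therefore covers every $P[n]$, by induction. By Lemma 2(b), it covers all of $P$.

The proof for $W'(P)$ is the same, with Theorem 5(b). For patterns, the analogues of Lemma 2(a) and (b) are immediate. ◇

**Theorem 6** *Let $P$ be a positive presentation of an equivalence relation $\Gamma$ on $G$.*

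- *(a) If $E \in OC_m$ and $W(P) \subseteq \Phi(E) \subseteq \Gamma$, then $\Phi(E) = \Gamma$.*
- *(b) If $R \in GC_m$ and $W'(P) \subseteq \Phi(R) \subseteq \Gamma$, then $\Phi(R) = \Gamma$.*

*Consequently, there is no infinite chain $\Phi(E_1) \subsetneq \Phi(E_2) \subsetneq \cdots$ with all $E_j \in OC_m \cup GC_m$.*

*Proof:* (a) $E$ covers $\Phi(E)$, and hence $W(P)$. By Lemma 3 it covers $\Gamma$, and Lemma 2(c) applies.

(b) The left-hand sides of $R$ cover $W'(P)$, and hence $\Gamma$. If $(s,t) \in \Gamma$, the normal forms of $s$ and $t$ also form a pair in $\Gamma$. They are therefore equal, so $(s,t) \in \Phi(R)$.

For the last statement, take $\Gamma$ to be the union of the chain. Some $\Phi(E_j)$ contains the finite set $W(P) \cup W'(P)$, and so equals $\Gamma$. ◇

## 5 Inferability of Complete Systems from Positive Data

We now prove the main result.

**Theorem 7** *For every finite signature and every $m$, the class $OC_m$ is inferable from positive data. The machine is obtained effectively from the signature and $m$, and its final conjecture belongs to $OC_m$.*

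*Proof:* Let $E_1, E_2, \ldots$ be an effective list of all systems with at most $m$ equations, order-complete or not. Let $Q_i$ be a positive presentation of $\Phi(E_i)$, computable uniformly in $i$. Put $W_i = W(Q_i)$, and let $W_i^k$ be the part of $W_i$ enumerated in $k$ steps. On a presentation $P = p_1, p_2, \ldots$, the machine runs as follows.

```
for k := 1, 2, ... do
begin
  read p_k;
  for i := 1 to k do
    S(i,k) := symmetric and transitive closure of Q_i[k] ∪ P[k];
  output E_i for the least i ≤ k, if there is one, such that
    (T1) E_i covers S(i,k), and
    (T2) W_i^k ⊆ P[k]
end
```

The sets $S(i,k)$ are finite, so both tests are decidable. Test (T2) is Angluin's tell-tale test [2].

Let $P$ present $\Gamma = \Phi(E)$, where $E \in OC_m$. The sets $S(i,k)$ increase with $k$, and their union is the equivalence relation $S_i$ generated by $\Phi(E_i) \cup \Gamma$. By Lemma 2(b) and the finiteness of $W_i$, the outcomes of both tests for a fixed $i$ are eventually constant. Both are eventually passed exactly when

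$$E_i \text{ covers } S_i \quad\text{and}\quad W_i \subseteq \Gamma. \tag{$*$}$$

We claim that $(*)$ holds if and only if $E_i$ is order-complete and $\Phi(E_i) = \Gamma$.

If $E_i$ is order-complete and $\Phi(E_i) = \Gamma$, then $S_i = \Phi(E_i)$, and $(*)$ follows.

Conversely, assume $(*)$. Lemma 2(c) gives $S_i = \Phi(E_i)$. Hence $E_i$ is order-complete and $\Gamma \subseteq \Phi(E_i)$. We now have

$$W(Q_i) \subseteq \Phi(E) \subseteq \Phi(E_i).$$

Theorem 6(a), applied to the presentation $Q_i$, gives $\Phi(E) = \Phi(E_i)$. This proves the claim.

Since $E$ occurs in the list, there is a least $i$ satisfying $(*)$. For all large $k$, this index passes both tests and every smaller index fails one of them. The machine converges to $E_i$. ◇

**Remark 1** It is enough to present any set of pairs that generates $\Phi(E)$ as a congruence, because the machine can enumerate the consequences itself. For a TRS, the ground rewrite steps form such a set.

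A ground convergent TRS need not be simply terminating, so Lemma 1 may not apply to it. In this case we reconstruct the negative examples from the positive ones.

**Theorem 8** *Let $\mathcal C \subseteq GC_m$. If a machine $M$ infers $\mathcal C$ from complete data, then $\mathcal C$ is inferable from positive data. The new machine uses the same oracle as $M$, if any, and its final conjecture is a final conjecture of $M$ on a complete presentation of the same concept.*

*Proof:* Let $P$ present $\Gamma = \Phi(R)$, where $R \in \mathcal C$. While reading $P$, the machine enumerates $W'(P)$. Let $V$ be the part found so far. In parallel it runs the following procedure, which is abandoned and started afresh whenever $V$ changes.

Start a new copy of $M$, and take the pairs $(s,t) \in G \times G$ in a fixed order. For each pair, search for

- a set $L$ of at most $m$ patterns that covers $V$, and
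- examples $(s,s')$ and $(t,t')$ in $P$ such that neither $s'$ nor $t'$ is $L$-reducible.

Give $(s,t)$ to $M$, labelled true if $s' = t'$ and false otherwise. Repeat every conjecture of $M$.

By Lemma 3 there is a last run, and in it $V = W'(P)$. Every search in this run succeeds, since one may take the left-hand sides of $R$ for $L$ and the normal forms of $s, t$ for $s', t'$.

Whichever $L$ is found, it covers $\Gamma$ by Lemma 3. Therefore

$$(s,t) \in \Gamma \iff (s',t') \in \Gamma \iff s' = t'.$$

So the last copy of $M$ receives a complete presentation of $\Gamma$. ◇

**Corollary 1**

- *(a) If $\mathcal T$ is a recursively enumerable set of terminating TRSs, then $\mathcal T \cap GC_m$ is inferable from positive data, with final conjectures in $\mathcal T \cap GC_m$.*
- *(b) Let $b : \mathbb N \to \mathbb N$. Consider the systems in $GC_m$ for which there is a constant $c$ such that every $t \in G$ reaches its normal form in at most $b(|t|) + c$ steps. They are inferable from positive data with oracle $b$.*
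- *(c) $GC_m$ is inferable from positive data with any high oracle.*

*Proof:* By Theorem 8 we may use a complete presentation of the target $\Gamma$. We apply identification by enumeration [8], with step bounds as in [6]. Let $nf_R(t)$ be the first normal form of $t$ found by breadth-first search.

(a) Go through the members $R$ of $\mathcal T$ with at most $m$ rules. Conjecture $R$ until a ground instance of one of its rules is labelled false, or the label of some pair $(s,t)$ disagrees with the test $nf_R(s) = nf_R(t)$. The target system is never rejected, so the machine settles on some $R$.

The first test gives $\Phi(R) \subseteq \Gamma$, and the second gives $\Gamma \subseteq \Phi(R)$. The second also shows that distinct ground normal forms are not congruent, so $R \in GC_m$.

(b) Go through the pairs $(R,c)$, where $R$ is any TRS with at most $m$ rules. Use the same tests, but first reject the pair if a term $t$ in an example reaches no normal form within $b(|t|) + c$ steps. The target with a suitable $c$ is never rejected, and any pair that is never rejected satisfies $\Phi(R) = \Gamma$ as in (a).

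(c) For a terminating TRS, the number of steps needed to normalize the ground terms of size at most $n$ is a computable function of $n$. Apply (b) to the function given by Theorem 3(b). ◇

In (a), $\mathcal T$ may be the set of systems accepted by any sound termination prover, or the set of all systems whose termination is provable in Peano arithmetic.

When the examples contain variables, no such restriction and no oracle is needed. Recall that a convergent TRS is *canonical* if its right-hand sides are normal forms and no left-hand side is reducible by another rule.

**Theorem 9** *For every finite signature and every $m$, there is a machine with the following property. If $R$ is a convergent TRS with at most $m$ rules, then on every positive presentation of $\Theta(R)$ the machine converges to a finite system $H$ with $\Theta(H) = \Theta(R)$.*

*Moreover, $H$ contains, up to renaming, every canonical TRS for this theory with at most $m$ rules. In particular, an equational theory has only finitely many canonical TRSs with at most $m$ rules, up to renaming.*

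*Proof:* Let $P$ present $\Theta = \Theta(R)$. Name the variables of patterns and left-hand sides in order of first occurrence. Let $K$ be the largest size of a term in $W'(P)$, or $0$ if this set is empty. Let $\mathcal L$ be the finite family of all sets of at most $m$ patterns, each of size at most $K$, that cover $W'(P)$. By Lemma 3, each of them covers $\Theta$. Put

$$H = \{\, l \approx r \mid (l,r) \in \Theta, \text{ and for some } L \in \mathcal L,\ l \in L \text{ and } r \text{ is not } L\text{-reducible} \,\}.$$

For given $L$ and $l$ there is at most one such $r$, because $L$ covers $\Theta$. So $H$ is finite. At stage $k$, the machine evaluates these definitions with $P[k]$ in place of $\Theta$ and with the part of $W'(P)$ enumerated so far. Its conjectures converge to $H$.

Let $L^*$ be the set of left-hand sides of $R$ of size at most $K$. Larger patterns match no subterm of a term in $W'(P)$, so $L^* \in \mathcal L$. Let $R^*$ consist of the rules $l \to nf_R(l)$ with $l \in L^*$. Then $R^* \subseteq H$. Also $R^*$ terminates, since each of its steps is a nonempty $R$-derivation.

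If $(s,t) \in \Theta$, then $R^*$-normal forms of $s$ and $t$ form a pair in $\Theta$ with no $L^*$-reducible component, so they coincide. Hence

$$\Theta \subseteq \Theta(R^*) \subseteq \Theta(H) \subseteq \Theta.$$

Finally, let $R$ be canonical and let $l \to r$ be one of its rules. The term $r$ is a normal form and $L^*$ covers $(l,r)$, so $l$ is $L^*$-reducible. No other rule reduces $l$, so $l \in L^*$. Thus $R = R^* \subseteq H$. Since $H$ depends only on $P$ and $m$, this holds for every canonical TRS for $\Theta$ with at most $m$ rules. ◇

The system $H$ is not claimed to be convergent. The finiteness statement complements Métivier's uniqueness theorem for a fixed reduction order [16] and Snyder's finiteness theorem for ground equations [21].

## 6 Limits of Inferability

We first show that the oracle in Corollary 1(c) cannot be weakened.

**Theorem 10** *There are a finite signature and a number $m$ such that $GC_m$ is inferable from positive data with oracle $A$ if and only if $A$ is high.*

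*Proof:* Corollary 1(c) gives one direction. For the other, let $\varphi_e$ be the function computed by the $e$-th Turing machine. Put $u(e,x,z) = \varphi_e(x) + 1$ if this machine halts on $x$ within $z$ steps, and $u(e,x,z) = 0$ otherwise. This function is primitive recursive. Its definition gives a fixed orthogonal TRS $U$, with constructors $\mathtt 0$ and $\mathtt s$, in which innermost rewriting evaluates every ground term to a numeral.

Let $R_e$ consist of $U$ and the following rules for new symbols $\mathtt g$ and $\mathtt h$:

$$\mathtt g(x,z) \to \mathtt h(\mathtt u(\bar e,x,z),x,z), \qquad \mathtt h(\mathtt 0,x,z) \to \mathtt g(x,\mathtt s(z)), \qquad \mathtt h(\mathtt s(y),x,z) \to y.$$

The signature and the number $m$ of rules do not depend on $e$.

Suppose that $\varphi = \varphi_e$ is total. Interpret the symbols of $U$ as usual on $\mathbb N$, and put

$$g(x,z) = h(0,x,z) = \varphi(x), \qquad h(y+1,x,z) = y.$$

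All rules hold in this algebra, and innermost rewriting takes every ground term to the numeral of its value. An orthogonal TRS is confluent, and by O'Donnell's theorem a term with an innermost derivation to normal form has no infinite derivation (see [23, Chapter 4]). So $R_e \in GC_m$, and $\Phi(R_e)$ is equality of values in the algebra.

The algebra depends on $\varphi$ but not on $e$. From the successive values of $\varphi$ we can therefore produce a positive presentation of $\Phi(R_e)$. Give it to a machine that infers $GC_m$ with oracle $A$. Translate each conjecture $E$ into the program that, on input $x$, searches for $n$ with $(\mathtt g(\bar x,\mathtt 0), \bar n) \in \Phi(E)$. These programs converge to a program for $\varphi$. By Theorem 3, $A$ is high. ◇

Next we show that the bound on the number of rules, confluence, termination and the choice of examples all matter. An *input/output example*, as in [11], is a pair $(f(t_1, \ldots, t_n), t)$ such that $f$ is a defined symbol, $t$ and the $t_i$ are constructor terms, and the first component reduces to the second.

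**Theorem 11** *Over the signature $\{\mathtt 0, \mathtt s, \mathtt f\}$ with $\mathtt f$ unary, none of the following classes is inferable from positive data, with any oracle:*

- *(a) the simply terminating convergent TRSs, with no bound on the number of rules;*
- *(b) the simply terminating TRSs with at most three rules;*
- *(c) the confluent TRSs with at most six rules.*

*With an additional binary symbol, the following holds as well.*

- *(d) The input/output relations of the orthogonal, simply terminating constructor systems with three rules are not inferable from positive input/output examples, with any oracle.*

*Proof:* The system $Z = \{\mathtt f(x) \to \mathtt 0\}$ belongs to the first three classes. The congruence $\Phi(Z)$ is equality of values in $\mathbb N$, with $\mathtt f$ interpreted as the zero function.

In each case we give systems $E_n$, $n \ge 1$, whose equations hold in this algebra. The congruence $\Phi(E_n)$ will contain $(\mathtt f(\bar k), \mathtt 0)$ for all $k \le n$, but not for $k = n+1$. Thus $\Phi(E_n) \subsetneq \Phi(Z)$. Also $E_n$ makes every ground term of size at most $n$ equal to the numeral of its value. So every finite subset of $\Phi(Z)$ lies in some $\Phi(E_n)$, and Theorem 2 applies.

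(a) Take $E_n = \{\mathtt f(\bar k) \to \mathtt 0 \mid k \le n\}$.

(b) Let $E_n$ consist of

$$\mathtt f(\mathtt f(\mathtt s(x))) \to \mathtt f(x), \qquad \mathtt f(\bar n) \to \mathtt 0, \qquad \mathtt f(\mathtt 0) \to \mathtt 0.$$

Every step of $E_n \cup Emb$ decreases size, so $E_n$ is simply terminating. If $\mathtt f(\overline{k+1}) \approx \mathtt 0$ follows from $E_n$, then so does

$$\mathtt f(\bar k) \approx \mathtt f(\mathtt f(\overline{k+1})) \approx \mathtt f(\mathtt 0) \approx \mathtt 0.$$

Downward induction gives the required pairs for $k \le n$. To exclude $k = n+1$, interpret the symbols on $\mathbb Z$ by

$$s(x) = \begin{cases} x+1 & x \ge 0 \\ x-1 & x < 0, \end{cases} \qquad f(x) = \begin{cases} \min(0, n-x) & x \ge 0 \\ x+1 & x < 0. \end{cases}$$

Both sides of the first rule equal $x+1$ for $x < 0$, equal $0$ for $0 \le x < n$, and equal $n-x$ for $x \ge n$. The other two rules also hold, while $f(n+1) = -1 \ne 0$.

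(c) Add the reverse of each rule to the system in (b). The congruence is unchanged, and a symmetric rewrite relation is confluent.

(d) Let $D_n$ consist of

$$\mathtt g(\mathtt 0,y) \to \mathtt 0, \qquad \mathtt g(\mathtt s(x),\mathtt s(y)) \to \mathtt g(x,y), \qquad \mathtt f(x) \to \mathtt g(x,\bar n),$$

and let $D$ have $\mathtt f(x) \to \mathtt g(x,x)$ as its third rule instead. These systems are orthogonal and terminate by a lexicographic path order. They all have the same examples for $\mathtt g$. The examples for $\mathtt f$ are the pairs $(\mathtt f(\bar k), \mathtt 0)$, with $k \le n$ for $D_n$ and with arbitrary $k$ for $D$. Theorem 2 applies again. ◇

The systems $Z$ and $E_n$ in (a) are inferable from complete data by enumeration. So the bound $m$ is needed in Theorem 8 as well as in Theorem 7.

## 7 Discussion

We have shown that order-completeness and a bound on the number of equations suffice for inference from true ground equations. No claim is made about efficiency. The results relate to earlier work as follows.

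1. **Flat and linear-bounded systems.** Over a finite signature, the two bounds in [11] leave finitely many systems up to renaming. Our classes bound only the number of equations, and allow nesting, growth and equations between constructors. On the other hand, [9] and [11] allow non-confluent systems and use input/output examples, so their theorems are not special cases of ours.

2. **Total programs.** For a ground convergent constructor system whose functions are all total, the ground input/output examples generate $\Phi(R)$, so Remark 1 applies. Negative examples are then available anyway, since distinct constructor terms are known to differ. Theorems 7 and 8 matter when the normal forms are unknown, as with partial functions or non-free data types.

3. **Finite elasticity.** Shinohara's theorem [19], used in [11], rests on finite elasticity [26]. This forbids infinite sequences of examples $w_0, w_1, \ldots$ and concepts $\Gamma_0, \Gamma_1, \ldots$ in which $\Gamma_n$ contains $w_0, \ldots, w_n$ but not $w_{n+1}$. The pairs $(\mathtt f(\bar k), \mathtt 0)$ and the concepts $\Phi(D_n)$ from Theorem 11(d) form such sequences inside $OC_3 \cap GC_3$. That method therefore cannot give Theorem 7.

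4. **Synthesis and completion.** Barzdins [5] studied the synthesis of TRSs from examples. Inductive inference and extensions of the signature have been proposed as remedies for divergent completion [24, 25]. Theorem 7 gives a guarantee for a fixed signature: if the generated equations have the same ground consequences as some member of $OC_m$, then such a member is found in the limit.

5. **Other positive results.** Stephan and Ventsov [22] connect the learnability of ring ideals with the ascending chain condition. There a finite basis consists of examples. Here an equation with variables is never a ground example, and it need not follow from finitely many of them. Recent work overcomes Gold's negative results by attaching running times or traces to the examples [18, 7]. Our examples carry no annotation, although they range over the whole signature.

**Open problem:** The obstruction in Theorem 11(a) disappears when the examples contain variables, because the rules themselves then occur in the data. Does Theorem 9 remain true without the bound $m$? That is, can one machine converge to a finite axiomatization of the theory of every finite convergent TRS?
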